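\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\cO}{\mathcal O}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\bH}{\mathbf H}
\newcommand{\bV}{\mathbf V}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}

\title{\textbf{\Large Analyticity and sharp exponential decay for a Stokes flow adhering to the face of a Kirchhoff plate}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
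We consider a three-dimensional Stokes flow in a bounded Lipschitz cavity which lies below a flat, clamped, undamped plate with rotational inertia $\rho\in[0,1]$. In the usual model the fluid adheres to the mid-plane of the plate, and for $\rho>0$ only rational decay is available. We let the fluid adhere to the face of the plate, at distance $a\in(0,1]$ from the mid-plane; as in the usual model, the mid-plane moves only vertically. The viscous dissipation then equals the enstrophy plus the structural damping term $4a\|\nabla w_t\|^2$, and the semigroup is analytic and exponentially stable. We also find the asymptotics of the decay rate as $a\to0$. If $2a/\rho\to\ell$, the rate tends to the smaller of $\ell$ and the rate of the Stokes--Euler--Bernoulli system. If $\ell=0$, it is asymptotic to $2a/\rho$, whatever the geometry. Finally, for $a,\rho>0$, the infinite horizon optimal control problem with point forces has a bounded gain operator for every bounded observation.
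\end{abstract}

\section*{Introduction}

A Stokes flow coupled to an undamped Euler--Bernoulli plate is exponentially stable. This was proved by Chueshov and Ryzhkova \cite{CR1}, and then in the frequency domain by Avalos and Bucci \cite{AB1}. When the rotational inertia term $-\rho\Delta w_{tt}$ is included, the known result is a decay rate $O(1/t)$ for strong solutions \cite{AB2}. In \cite{AB1} this loss is attributed to the stronger topology of the plate velocity, and is seen as an obstacle to optimal control on an infinite horizon. It is also anticipated there that point controls will not give a bounded gain operator unless the observation is smoothing.

Rotational inertia has a kinematic origin. Under the Kirchhoff hypothesis, the layer at height $s$ above the mid-plane has velocity $(-s\nabla w_t,w_t)$; see, e.g., \cite{La}. For a plate of thickness $h$, the kinetic energy of the horizontal component gives $\rho=h^2/12$. By the same formula, the face which touches the fluid has velocity
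\[
(a\nabla w_t,\,w_t),\qquad a=h/2 .
\]
The no-slip condition $u=(0,0,w_t)$ of \cite{AB1,AB2} omits the horizontal component, although it is of first order in $h$ while $\rho$ is of second order. This suggests a question. \emph{Is exponential decay lost because the filaments of the plate rotate, or because their rotation is left out of the no-slip condition?}

We show that the second explanation is the right one. We treat $\rho$ and $a$ as independent parameters in $[0,1]$, so that $a=0$ is the system of \cite{AB1,AB2}. The energy and the state space do not depend on $a$, and viscosity remains the only source of dissipation. For every $a>0$ the semigroup is exponentially stable, and even analytic (Theorem~\ref{t:one}). On the physical curve $a=\sqrt{3\rho}$ the decay estimate is uniform in the thickness.

The main part of the work determines the decay rate as $a\to0$ (Theorem~\ref{t:two}). It is asymptotically the smaller of $2a/\rho$ and the Euler--Bernoulli rate. The lower bound rests on the identity
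\[
\text{viscous dissipation}=\|\curl u\|^2_{L^2(\cO)}+4a\|\nabla w_t\|^2_{L^2(\Omega)} .
\]
For the upper bound we must produce eigenvalues with real part close to $-2a/\rho$ and imaginary part close to $1/(a\sqrt\rho)$. Approximate eigenfunctions alone do not do this for an operator which need not be normal, and no separation of variables is available. We therefore treat a whole cluster of plate modes at once.

Earlier results on exponential decay or attractors in the presence of rotational inertia use an additional dissipation: thermal effects in Peralta \cite{Pe}, rotational damping in Chueshov and Ryzhkova \cite{CR2}. The shear stress of the fluid appears in \cite{Gr,Ch,CR2}, where it acts on in-plane displacements of the mid-plane and not on the rotations. For a two-dimensional fluid, Badra and Takahashi proved Gevrey regularity when the wall is an undamped beam \cite{BT1}, and analyticity when it obeys the wave equation \cite{BT2}. Our analyticity result is akin to the latter, and to the square root damping theorem of Chen and Triggiani \cite{CT}. The kinematics used here is classical, but we have not found an earlier analysis of its effect on this semigroup.

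In the final section we return to the point control problem of \cite{AB1}. For $a,\rho>0$, neither of the two difficulties mentioned above occurs.

\section{The PDE model and the main results}

Let $\cO\subset\{x\in\R^3:x_3<0\}$ be a bounded Lipschitz domain with outer normal $\nu$. Let $\Omega$ be a Lipschitz domain in the plane $\{x_3=0\}$ which is a relatively open subset of $\partial\cO$, and set $S=\partial\cO\setminus\overline\Omega$. Write $\mathsf e(u)=\frac12(\nabla u+\nabla u^T)$ and $\sigma=2\mathsf e(u)-pI$. For $\rho,a\in[0,1]$ the system is
\begin{subequations}\label{pde}
\begin{align}
&u_t-\Delta u+\nabla p=0,\quad \dv u=0&&\text{in }\cO,\\
&u=0&&\text{on }S,\\
&u=(a\nabla w_t,w_t)&&\text{on }\Omega,\\
&w_{tt}-\rho\Delta w_{tt}+\Delta^2w=-\sigma_{33}+a(\partial_1\sigma_{13}+\partial_2\sigma_{23})&&\text{in }\Omega,\label{plate}\\
&w=\partial w/\partial n=0&&\text{on }\partial\Omega.
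\end{align}
\end{subequations}
The last term in \eqref{plate} comes from the moment of the shear stress about the mid-plane. If $a=0$, then $\partial_3u^3=0$ on $\Omega$ and the right hand side reduces to $p|_\Omega$.

All spaces are complex. Unlabelled norms and inner products of functions are those of $L^2$. Functions on $\Omega$ are extended by zero, $\hat\phi$ is the unitary Fourier transform, and $|\phi|_s$ is the norm of $H^s(\R^2)$. We set
\begin{gather*}
X=\Big\{\phi\in H^2_0(\Omega):\int_\Omega\phi=0\Big\},\qquad \Gamma\phi=(a\nabla\phi,\phi),\\
m(v,\phi)=(v,\phi)+\rho(\nabla v,\nabla\phi),\qquad d(u,\psi)=2(\mathsf e(u),\mathsf e(\psi)),
\end{gather*}
and abbreviate $m(v)=m(v,v)$, $d(u)=d(u,u)$. Let $V_\rho$ consist of the functions of mean zero in $H^1_0(\Omega)$ if $\rho>0$, and in $L^2(\Omega)$ if $\rho=0$. The finite energy space is that of \cite{AB1}:
\begin{gather*}
\bH_\rho=\big\{y=[u,w,v]\in L^2(\cO)^3\times X\times V_\rho:\ \dv u=0,\ u\cdot\nu=v\mathbf 1_\Omega\text{ on }\partial\cO\big\},\\
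\|y\|^2=\|u\|^2+\|\Delta w\|^2+m(v).
\end{gather*}
The space of test velocities is
\[
\bV_a=\big\{[\psi,\phi]\in H^1(\cO)^3\times X:\ \dv\psi=0,\ \psi|_S=0,\ \psi|_\Omega=\Gamma\phi\big\}.
\]
The weak form of \eqref{pde} defines an operator $A=A_{\rho,a}$ as follows. For $y=[u,w,v]$ and $[\dot u,v,\dot v]$ in $\bH_\rho$, we say that $y\in\cD(A)$ and $Ay=[\dot u,v,\dot v]$ if $[u,v]\in\bV_a$ and
\begin{equation}\label{gen}
(\dot u,\psi)+m(\dot v,\phi)+d(u,\psi)+(\Delta w,\Delta\phi)=0\qquad\text{for all }[\psi,\phi]\in\bV_a .
\end{equation}
By Proposition~\ref{p:gen} below, $A$ generates a contraction semigroup; for $a=0$ well-posedness is due to \cite{CR1,AC}. The \emph{decay rate} is
\[
\omega(\rho,a)=-\lim_{t\to\infty}t^{-1}\log\|e^{A_{\rho,a}t}\|\in[0,\infty].
\]
Thus $\omega_0:=\omega(0,0)>0$ is the optimal rate in the exponential stability theorem of \cite{CR1,AB1}. Unless otherwise indicated, $c$ and $C$ are positive constants which depend only on $\cO$ and $\Omega$.

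\begin{theorem}[\textbf{Analyticity and exponential decay}]\label{t:one}
Let $0\le\rho\le1$ and $0<a\le1$. Then $e^{A_{\rho,a}t}$ is an analytic semigroup on $\bH_\rho$, and
\[
\|e^{A_{\rho,a}t}\|\le e^{\pi/2}\exp\Big(-\frac{c\,a}{a+\rho}\,t\Big),\qquad t\ge0 .
\]
\end{theorem}

\begin{theorem}[\textbf{The sharp rate}]\label{t:two}
For $\rho,a\in(0,1]$ one has
\begin{equation}\label{lower}
\frac1{\omega(\rho,a)}\le\frac{\rho}{2a}+C .
\end{equation}
Moreover, let $\rho_n,a_n\in(0,1]$ satisfy $a_n\to0$ and $2a_n/\rho_n\to\ell\in[0,\infty]$. Then
\[
\omega(\rho_n,a_n)\to\min\{\omega_0,\ell\}.
\]
If $\ell=0$, then $\omega(\rho_n,a_n)=(1+o(1))\,2a_n/\rho_n$.
\end{theorem}

\begin{remarks}
\textbf{(i) (The physical curve)} Take $\rho=h^2/12$ and $a=h/2$ with $0<h\le2$, the other coefficients being normalized to one as in \cite{AB1}. Then $a/(a+\rho)\ge3/4$, so the decay is uniform in $h$. Since $2a/\rho=12/h$, the rate tends to $\omega_0$ as $h\to0$.

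\smallskip\noindent
\textbf{(ii) (The slow modes)} The potential flow $\nabla e^{ik\cdot(x_1,x_2)+|k|x_3}$ has a trace of the form $(a\nabla v,v)$, with $v\ne0$, exactly when $a|k|=1$. At this wave number the face of the plate can move the fluid without creating vorticity. This observation guides the proof of the upper bound.

\smallskip\noindent
\textbf{(iii) (Scope)} As in \cite{AB1}, the mid-plane moves only vertically. We make no claim about models with in-plane displacements or transverse shear.
\end{remarks}

\section{Analyticity and exponential stability}

We shall use the following resolvent criteria.

\begin{theorem}\label{t:criteria}
Let $A$ generate a contraction semigroup on a Hilbert space, with $i\R\subset\varrho(A)$, and set $r(\beta)=\|(i\beta-A)^{-1}\|$.
\begin{itemize}
\item[(i)] If $r\le M$ on $\R$, then $\|e^{At}\|\le e^{\pi/2-t/M}$ for $t\geq 0$ (Wei \cite{We}).
\item[(ii)] If $|\beta|r(\beta)$ is bounded, the semigroup is analytic (see \cite{LZ}).
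\item[(iii)] The growth bound is the infimum of those $s$ for which the resolvent exists and is bounded on $\{\re\lambda\ge s\}$ (Pr\"uss \cite{Pr}).
\end{itemize}
\end{theorem}

\subsection{Preliminary step: the dissipation and the generator}

Dissipation and enstrophy differ by a boundary integral; this is the classical Bobylev--Forsyth formula (see \cite{Se}). For our interface condition the boundary integral has a sign.

\begin{lemma}\label{l:id}
For $[u,v],[\psi,\phi]\in\bV_a$,
\begin{equation}\label{id}
d(u,\psi)=(\nabla u,\nabla\psi)+2a(\nabla v,\nabla\phi)=(\curl u,\curl\psi)+4a(\nabla v,\nabla\phi).
\end{equation}
In particular,
\begin{equation}\label{diss}
\|u\|_{H^1}^2+|v|_{1/2}^2+a^2|v|_{3/2}^2\le C\,d(u),\qquad 4a\|\nabla v\|^2\le d(u).
\end{equation}
\end{lemma}

\begin{proof}
Extended by zero, $u$ and $\psi$ are solenoidal $H^1$ fields in the lower half-space, with traces $\Gamma v$ and $\Gamma\phi$. Put $I_0=\sum_{i,j}(\partial_iu^j,\partial_j\psi^i)$. Then
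\[
d(u,\psi)=(\nabla u,\nabla\psi)+I_0,\qquad(\curl u,\curl\psi)=(\nabla u,\nabla\psi)-I_0 .
\]
For smooth fields of bounded support, the divergence theorem gives
\[
I_0-(\dv u,\dv\psi)=\sum_{i=1}^2\int_{x_3=0}\big(\overline{\psi^i}\,\partial_iu^3-\overline{\psi^3}\,\partial_iu^i\big).
\]
This extends to $H^1$ fields by density, the integrals being read as dualities between $H^{1/2}$ and $H^{-1/2}$. Inserting the traces gives $I_0=2a(\nabla v,\nabla\phi)$. Finally, \eqref{diss} follows from \eqref{id}, Poincar\'e's inequality and the trace theorem in the half-space.
\end{proof}

Since $\Omega$ is Lipschitz, the spaces of $H^s(\R^2)$ functions supported in $\overline\Omega$ form an interpolation scale, and they coincide with $L^2(\Omega)$, $H^1_0(\Omega)$, $H^2_0(\Omega)$ for $s=0,1,2$; see \cite{CHM}. Fix $\chi_0\in C_c^\infty(\Omega)$ with integral one. The projection $\phi\mapsto\phi-(\int\phi)\chi_0$ shows that the subspaces of mean zero also form such a scale. Let $\Lambda$ be the positive self-adjoint operator in $V_0$ with $\cD(\Lambda^2)=X$ and $\|\Lambda^2\phi\|=\|\Delta\phi\|$. Then
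\begin{equation}\label{scale}
\|\Lambda^s\phi\|\asymp|\phi|_s\qquad(\phi\in X,\ 0\le s\le2).
\end{equation}

\begin{lemma}\label{l:lift}
Let $f\in H^1_0(\Omega)^3$, extended by zero to $\partial\cO$.
\begin{itemize}
\item[(i)] For each $b\ge1$ there is $\Psi\in H^1(\cO)^3$, linear in $f$, with trace $f$ and
\[
\|\nabla\Psi\|^2+b\|\Psi\|^2\le C\big(|f|_{1/2}^2+b^{1/2}\|f\|^2\big).
\]
\item[(ii)] If $\int f^3=0$ and $\Psi\in H^1(\cO)^3$ has trace $f$, there is a solenoidal $\psi\in H^1(\cO)^3$, linear in $\Psi$, with trace $f$ and
\[
\|\nabla(\psi-\Psi)\|\le C\|\dv\Psi\|,\qquad\|\psi\|\le C\big(\|\Psi\|+|f^3|_{-1/2}\big).
\]
\end{itemize}
In particular, for $\int f^3=0$ there is a linear solenoidal lifting $\cL f$ with
\begin{equation}\label{lift}
\|\cL f\|\le C\|f\|,\qquad\|\nabla\cL f\|\le C|f|_{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
(i) Interpolation between $L^2$ and $H^1_0$ gives $\|f\|_{H^{1/2}(\partial\cO)}\le C|f|_{1/2}$. A partition of unity and bi-Lipschitz charts reduce the claim to a half-space. There we take $\hat\Psi(k,x_3)=e^{x_3\sqrt{b+|k|^2}}\hat f(k)$, for which the left hand side equals $\int\sqrt{b+|k|^2}\,|\hat f|^2$. The same construction gives $\|\Psi\|\le C\|f\|$.

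(ii) Bogovskii's operator $\mathcal B$ is a right inverse of the divergence on functions of mean zero. It is bounded from $L^2(\cO)$ to $H^1_0(\cO)^3$ and from $(H^1(\cO))'$ to $L^2(\cO)^3$; see \cite{GHH}. Green's formula gives $\|\dv\Psi\|_{(H^1)'}\le C(\|\Psi\|+|f^3|_{-1/2})$. So we take $\psi=\Psi-\mathcal B\dv\Psi$.

Applying (ii) to the field constructed in (i), with $b=1$, gives \eqref{lift}.
\end{proof}

\begin{proposition}\label{p:gen}
For $\rho,a\in[0,1]$, the space $\bV_a$ is dense in $\{[u,v]:[u,0,v]\in\bH_\rho\}$. The operator $A$ is well defined, generates a contraction semigroup, and has compact resolvent.
\end{proposition}

\begin{proof}
Given $[u,0,v]\in\bH_\rho$, choose $\phi_n\in X$ with $\phi_n\to v$ in $V_\rho$. Let $q_n$ be harmonic with normal derivative $(\phi_n-v)\mathbf 1_\Omega$, so that $\|\nabla q_n\|\to0$. The field $u+\nabla q_n-\cL\Gamma\phi_n$ is solenoidal with zero normal trace, hence is an $L^2$ limit of solenoidal fields in $C_c^\infty(\cO)^3$. This proves density, and so \eqref{gen} determines $Ay$.

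By \eqref{gen}, $\re(Ay,y)=-d(u)\le0$. The equation $(1-A)y=[u^*,w^*,v^*]$ amounts to $w=v+w^*$ and
\begin{equation}\label{LM}
(u,\psi)+m(v,\phi)+d(u,\psi)+(\Delta v,\Delta\phi)=(u^*,\psi)+m(v^*,\phi)-(\Delta w^*,\Delta\phi)
\end{equation}
on $\bV_a$. By \eqref{diss} the left hand side is coercive in $H^1\times H^2$, uniformly in $\rho$ and $a$. Generation follows from the Lax--Milgram and Lumer--Phillips theorems.

On a bounded subset of $\cD(A)$, $u$ is bounded in $H^1$, and $v,w$ are bounded in $X$. Testing \eqref{gen} with $[\cL\Gamma\phi,\phi]$ bounds $|(\Delta w,\Delta\phi)|$ by a fixed multiple of $|\phi|_{3/2}$. For two elements of the set, $\|\Delta(w-\tilde w)\|^2$ is therefore bounded by a multiple of $|w-\tilde w|_{3/2}$. Rellich's theorem shows that the set is precompact in $\bH_\rho$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:one}}

For later use we also allow $a=\rho=0$, and then read $\rho/a$ as $0$. The equation $(\lambda-A)y=y^*=[u^*,w^*,v^*]$ means that $\lambda w-v=w^*$ and
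\begin{equation}\label{res}
\lambda\big[(u,\psi)+m(v,\phi)\big]+d(u,\psi)+(\Delta w,\Delta\phi)=(u^*,\psi)+m(v^*,\phi)
\end{equation}
on $\bV_a$. As in \cite{CR1,AB1}, the multiplier will be a solenoidal lifting of the displacement. For large $|\lambda|$ we lift only its high modes.

\medskip\noindent\emph{Step 1. (Energy relations)}
Set $K=\|u\|^2+m(v)$ and $P=\|\Delta w\|^2$. Testing \eqref{res} with $[u,v]$ gives
\begin{equation}\label{energy}
\lambda K+d(u)+\bar\lambda P=(u^*,u)+m(v^*,v)+(\Delta w,\Delta w^*).
\end{equation}
From now on $\lambda=i\beta$ with $\beta\in\R$. Then
\begin{equation}\label{basic}
d(u)\le\|y^*\|\|y\|,\qquad|\beta|\,|K-P|\le\|y^*\|\|y\| .
\end{equation}

\noindent\emph{Step 2. (Bounded frequencies)}
Let $|\beta|\le1$. Testing with $[\cL\Gamma w,w]$ gives $P\le C(K+d(u)+\|y^*\|^2)$. Also, \eqref{diss} gives
\begin{equation}\label{K}
K\le\Big(C+\frac\rho{4a}\Big)d(u).
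\end{equation}
By \eqref{basic}, it follows that $\|y\|\le C(1+\rho/a)\|y^*\|$. For $\beta=0$ we have $v=-w^*$, so that $K\le C(d(u)+\|y^*\|^2)$. Hence, uniformly in $\rho$ and $a$,
\begin{equation}\label{zero}
\|y\|\le C\|Ay\| .
\end{equation}

\noindent\emph{Step 3. (Large frequencies: the low modes)}
Let $|\beta|\ge1$. For a constant $L\ge1$ to be chosen, define $N>0$ and $\Theta$ by
\[
N^4=L^2\beta^2\big(1+(\rho+a^2)N^2\big),\qquad\Theta=\frac1N+\frac{\rho N}{1+a^2N^2}.
\]
Note that $N\ge|\beta|^{1/2}$ and $N\ge a|\beta|$. Let $\Pi$ be the spectral projection of $\Lambda$ for the interval $[0,N]$. The function $s^3/(1+a^2s^2)$ is increasing, so \eqref{scale} and \eqref{diss} give
\[
\|\Delta\Pi v\|^2\le\frac{CN^3}{1+a^2N^2}\,d(u)=CL^2\beta^2\Theta\,d(u).
\]
Since $i\beta w=v+w^*$, we obtain
\begin{equation}\label{low}
\|\Delta\Pi w\|^2\le CL^2\Theta\,d(u)+2\beta^{-2}\|y^*\|^2 .
\end{equation}

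\noindent\emph{Step 4. (Large frequencies: the high modes)}
Take $\phi=(I-\Pi)w$ and $\psi=\cL\Gamma\phi$. By \eqref{scale} and \eqref{lift},
\[
\|\psi\|^2+m(\phi)\le C\,\frac{1+(\rho+a^2)N^2}{N^4}\|\Delta\phi\|^2=\frac{C\|\Delta\phi\|^2}{L^2\beta^2},
\qquad d(\psi)\le\frac CN\|\Delta\phi\|^2 .
\]
Since $(\Delta w,\Delta\phi)=\|\Delta\phi\|^2$, equation \eqref{res} yields
\begin{equation}\label{high}
\|\Delta\phi\|^2\le C\big(L^{-2}\|y\|^2+N^{-1}d(u)+\beta^{-2}\|y^*\|^2\big).
\end{equation}

\noindent\emph{Step 5. (Conclusion)}
By \eqref{basic}, $\|y\|^2\le2P+|\beta|^{-1}\|y^*\|\|y\|$. Insert \eqref{low} and \eqref{high}, and fix $L$ so large that the term $CL^{-2}\|y\|^2$ is absorbed. This gives
\[
\|y\|\le C\big(\Theta+|\beta|^{-1}\big)\|y^*\| .
\]
As the resolvent is compact, this estimate and Step 2 show that $i\R\subset\varrho(A)$. If $a>0$, then
\[
\Theta\le1+\frac\rho{2a},\qquad|\beta|\Theta\le\frac1a+\frac\rho{a^3}.
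\]
Parts (i) and (ii) of Theorem~\ref{t:criteria} complete the proof. \qed

\medskip
If $a=\rho=0$, then $\Theta\le|\beta|^{-1/2}$. So in all the cases just treated, $\|(i\beta-A)^{-1}\|\to0$ as $|\beta|\to\infty$. By a Neumann series, each vertical strip contains finitely many eigenvalues, and the resolvent is bounded at infinity in the strip. Theorem~\ref{t:criteria}(iii) now gives
\begin{equation}\label{spec}
\omega(\rho,a)=\inf\{-\re\lambda:\lambda\text{ is an eigenvalue of }A_{\rho,a}\},
\end{equation}
and the infimum is attained if it is finite.

\section{The sharp rate of decay}

In this section $\gamma=2a/\rho$, and we usually omit the index $n$ of a sequence of parameters. Most of the work goes into the following statement.

\begin{proposition}\label{p:slow}
Let $\rho,a\in(0,1]$ run through a sequence along which $a\to0$ and $\gamma$ is bounded. Then $\limsup\omega(\rho,a)/\gamma\le1$.
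\end{proposition}

In proving it we may assume that $\rho\to\rho_\infty\in[0,1]$, and we let constants depend on $\sup\gamma$. Set $b=1/(a\sqrt\rho)$. Since $\rho\ge ca$,
\begin{equation}\label{param}
a/\sqrt\rho\to0,\qquad a^{-1}\le b\le Ca^{-3/2}.
\end{equation}
Fix $\epsilon\in(0,1/10]$. The constants $c,C$ do not depend on $\epsilon$. All estimates are meant for $n$ large, depending on $\epsilon$, and $o(\cdot)$ refers to $n\to\infty$ with $\epsilon$ fixed.

\subsection{Preliminary step: a cluster of plate modes}

Let $\{\phi_j\}\subset X$ be an $m$-orthonormal basis of $V_\rho$ such that
\[
(\Delta\phi_j,\Delta\phi)=\beta_j^2\,m(\phi_j,\phi)\quad\text{for all }\phi\in X,\qquad\beta_j>0 .
\]
Define
\[
W=\{j:|\beta_j/b-1|\le2\epsilon\},\qquad W'=\{j:|\beta_j/b-1|\le\epsilon/5\}.
\]
Write $X=Z_-\oplus Z\oplus Z_+$. Here $Z$ is spanned by the modes in $W$, and $Z_-$ and $Z_+$ are the closed spans of the lower and the higher modes.

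Put $p_j(k)=(1+\rho|k|^2)|\hat\phi_j(k)|^2$, so that $\int p_j=1$. Let $p_W=\sum_{j\in W}p_j$, and define $p_{W'}$ likewise. As in Li and Yau \cite{LY}, we apply Bessel's inequality to the plane wave $e_k=e^{ik\cdot x}$, regarded here as an element of $H^1(\Omega)$ with inner product $m$. With $\kappa=|\Omega|/(2\pi)^2$, this gives
\begin{equation}\label{bessel}
p_j(k)=\kappa\,\frac{|m(\phi_j,e_k)|^2}{m(e_k)},\qquad\sum_jp_j(k)\le\kappa .
\end{equation}

\begin{lemma}\label{l:modes}
Let $\Sigma=\{k\in\R^2:|\,a|k|-1|\le3\epsilon\}$. Then:
\begin{itemize}
\item[(i)] $c\epsilon a^{-2}\le\#W'\le\#W\le C\epsilon a^{-2}$;
\item[(ii)] $\int_{\R^2\setminus\Sigma}p_W=o(a^{-2})$;
\item[(iii)] $|\phi|_{-1/2}^2\le o(1)\,m(\phi)$, uniformly for $\phi\in Z\oplus Z_+$;
\item[(iv)] $\sum_{j\in W}|\phi_j|^2_{-1/2}=o(\rho^{-1/2})$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{1. Plane waves.} Let $\beta(k)=|k|^2(1+\rho|k|^2)^{-1/2}$. We claim that for each $\delta>0$, uniformly in $\rho$,
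\begin{equation}\label{local}
\sum_{|\beta_j/\beta(k)-1|\le\delta}p_j(k)\to\kappa\qquad\text{as }|k|\to\infty .
\end{equation}
Take a real $\chi\in C_c^\infty(\Omega)$ and set $\zeta=\chi e_k-(\int\chi e_k)\chi_0\in X$. The second term decays faster than any power of $|k|$. Hence
\[
m(e_k-\zeta)/m(e_k)\to\|1-\chi\|^2_{L^2(\Omega)}/|\Omega|
\]
uniformly in $\rho$. Since $\rho\beta(k)^2\le|k|^2$, we also have, for $|k|\ge1$,
\[
\big(\Delta^2-\beta(k)^2(1-\rho\Delta)\big)\zeta=g\,e_k,\qquad g\in C_c^\infty(\Omega),\quad\|g\|_{H^1}\le C_\chi|k|^3 .
\]
For $\phi\in V_\rho$, one integration by parts gives
\[
|(ge_k,\phi)|\le C_\chi|k|^3\min\{\|\phi\|,|k|^{-1}\|\nabla\phi\|\}\le C_\chi|k|^3(1+\rho|k|^2)^{-1/2}m(\phi)^{1/2}.
\]
Now $(ge_k,\phi_j)=(\beta_j^2-\beta(k)^2)\,m(\zeta,\phi_j)$, and therefore
\[
\sum_j\big(\beta_j^2/\beta(k)^2-1\big)^2|m(\zeta,\phi_j)|^2\le C_\chi|k|^{-2}m(e_k).
\]
So the squared distance from $e_k$ to the span of the modes in \eqref{local} is at most $(\|1-\chi\|^2_{L^2(\Omega)}/|\Omega|+o(1))\,m(e_k)$ as $|k|\to\infty$. Since $\chi$ is arbitrary, \eqref{local} follows.

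\smallskip\noindent\emph{2. Proof of (i) and (ii).}
For fixed $\xi\ne0$, \eqref{param} gives $\beta(\xi/a)/b\to|\xi|$. By \eqref{bessel} and \eqref{local},
\[
p_{W'}(\xi/a)\to\kappa\ \text{ if }\big||\xi|-1\big|<\epsilon/5,\qquad
p_W(\xi/a)\to0\ \text{ if }\big||\xi|-1\big|>2\epsilon .
\]
Since $a^2\#W'=\int p_{W'}(\xi/a)\,d\xi$, Fatou's lemma gives the lower bound in (i). For $j\in W$ and $T\ge1$,
\[
\int_{|k|>T/a}p_j\le2\rho a^2T^{-2}\|\Delta\phi_j\|^2\le4T^{-2}.
\]
Taking $T=3$ and using dominated convergence on $|\xi|\le3$ gives the upper bound in (i). Taking $T$ arbitrarily large then gives (ii).

\smallskip\noindent\emph{3. Proof of (iii).}
Take any sequence $\phi\in Z\oplus Z_+$ with $m(\phi)=1$. For fixed $\zeta\in X$ we have $|m(\phi,\zeta)|\le2\|\Delta\zeta\|/b\to0$. Every weak limit point of the sequence in $V_{\rho_\infty}$ is thus orthogonal to $X$ for the limiting inner product, and so is zero. Hence $\phi\rightharpoonup0$ in $L^2(\Omega)$. This space embeds compactly in $H^{-1/2}(\R^2)$.

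\smallskip\noindent\emph{4. Proof of (iv).}
We have
\[
\sqrt\rho\sum_{j\in W}|\phi_j|_{-1/2}^2\le\int_{\R^2}\frac{p_W(\xi/\sqrt\rho)}{|\xi|(1+|\xi|^2)}\,d\xi .
\]
By dominated convergence it suffices to show that $p_W(k)\to0$ for $k=\xi/\sqrt\rho$ with $\xi\ne0$ fixed. If $\rho_\infty=0$, this follows from \eqref{bessel} and \eqref{local}, because $|k|\to\infty$ and $\beta(k)/b\le a|k|\to0$. If $\rho_\infty>0$, then $k$ stays bounded, and (iii) gives
\[
\sum_{j\in W}|\hat\phi_j(k)|^2=\sup\{|\hat\phi(k)|^2:\phi\in Z,\ m(\phi)=1\}\to0 .\qedhere
\]
\end{proof}

We next show that, on average, the modes of the cluster create little vorticity. Define Hermitian quadratic forms on $X$ by
\begin{gather*}
\cE(\phi)=\min\{\|\curl\psi\|^2+b\|\psi\|^2:[\psi,\phi]\in\bV_a\},\\
q(\phi)=\cE(\phi)+\gamma\|\phi\|^2,\qquad\|\phi\|_*^2=b\,m(\phi)+b^{-1}\|\Delta\phi\|^2 .
\end{gather*}

\begin{lemma}\label{l:q}
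We have $q(\phi)\le C\|\phi\|_*^2$ on $X$, and $q(\phi)\le o(1)\|\phi\|_*^2$ uniformly on $Z\oplus Z_+$. Moreover,
\begin{equation}\label{trace}
\sum_{j\in W}q(\phi_j)\le\frac{C\epsilon^3}{a\rho}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{1. General bounds.}
Put $\mathcal I(\Psi)=\|\curl\Psi\|^2+\|\dv\Psi\|^2+b\|\Psi\|^2$. If $\phi\in X$ and $\Psi$ has trace $\Gamma\phi$, Lemma~\ref{l:lift}(ii) gives
\begin{equation}\label{EI}
\cE(\phi)\le C\big(\mathcal I(\Psi)+b|\phi|_{-1/2}^2\big).
\end{equation}
By Lemma~\ref{l:lift}(i), for every $r\in H_0^2(\Omega)$ there is $\Psi$ with trace $\Gamma r$ and $\mathcal I(\Psi)\le C\mathcal R(r)$, where
\[
\mathcal R(r)=|r|_{1/2}^2+a^2|r|_{3/2}^2+b^{1/2}\big(\|r\|^2+a^2\|\nabla r\|^2\big).
\]
We have $1+|k|\le Cb^{-1/2}(b+|k|^4/b)$ and $2\sqrt\rho\,|k|^3\le b\rho|k|^2+|k|^4/b$. With \eqref{param}, these give $\mathcal R(\phi)\le o(1)\|\phi\|_*^2$ on $X$. The first two assertions now follow from \eqref{EI} and Lemma~\ref{l:modes}(iii).

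\smallskip\noindent\emph{2. The nearly potential part.}
Set $\eta=\epsilon^3$, and choose $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\|1-\chi\|_{L^2(\Omega)}\le\eta$. For $j\in W$ define
\[
\hat\theta_j=\mathbf 1_\Sigma\hat\phi_j,\qquad g_j=\chi\theta_j,\qquad r_j=\phi_j-g_j\in H_0^2(\Omega).
\]
We have $m(\phi_j)=1$, and $|1-a^2|k|^2|\le C\epsilon$ on $\Sigma$. A derivative falling on $\chi$ instead of $\theta_j$ gains a factor $C_\chi a$, which tends to zero. Hence, for $s=0,1,2$,
\begin{equation}\label{g}
\|\nabla^s\theta_j\|+\|\nabla^sg_j\|\le\frac{Ca^{1-s}}{\sqrt\rho},\qquad\|(1+a^2\Delta)g_j\|\le\frac{C\epsilon a}{\sqrt\rho}.
\end{equation}
Let $\tau(x_3)$ be a fixed cutoff, equal to one near $0$, such that the part of $\operatorname{supp}\chi\times\operatorname{supp}\tau$ below the plane lies in $\cO$. The field
\[
\Psi_j=\tau(x_3)\,\nabla\big(a\,e^{x_3/a}g_j(x_1,x_2)\big)
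\]
has trace $\Gamma g_j$. Up to terms containing $\tau'$, which are exponentially small in $1/a$, its curl vanishes and its divergence is $\tau a^{-1}e^{x_3/a}(1+a^2\Delta)g_j$. Also $b\|\Psi_j\|^2\le Cba^3/\rho=o(a/\rho)$. So $\mathcal I(\Psi_j)\le C\epsilon^2a/\rho$, and Lemma~\ref{l:modes}(i) gives
\begin{equation}\label{main}
\sum_{j\in W}\mathcal I(\Psi_j)\le\frac{C\epsilon^3}{a\rho}.
\end{equation}

\noindent\emph{3. The remainder.}
All sums below are over $W$. On $\Omega$,
\[
\nabla r_j=\nabla(\phi_j-\theta_j)+(1-\chi)\nabla\theta_j-\theta_j\nabla\chi .
\]
For each $x$, the number $\sqrt\rho\,\partial_i\theta_j(x)$ is the value at $\phi_j$ of a functional of $m$-norm at most $|\Sigma|^{1/2}$. Thus $\rho\sum|\nabla\theta_j(x)|^2\le Ca^{-2}$. Together with Lemma~\ref{l:modes}(ii), \eqref{g} and Poincar\'e's inequality, this gives the first of the bounds
\[
\sum|r_j|_1^2\le\frac{C\eta^2}{a^2\rho},\qquad\sum|r_j|_2^2\le\frac C{a^4\rho}.
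\]
The second follows from \eqref{g} and $\|\Delta\phi_j\|\le2b$. By interpolation, $a^2\sum|r_j|_{3/2}^2\le C\eta/(a\rho)$.

The frequencies $|k|>\eta/a$ contribute at most $(a/\eta)\sum|r_j|_1^2\le C\eta/(a\rho)$ to $\sum|r_j|_{1/2}^2$. By \eqref{bessel} and \eqref{g}, the remaining frequencies contribute at most
\[
2\kappa\int_{|k|\le\eta/a}\frac{(1+|k|^2)^{1/2}}{1+\rho|k|^2}\,dk+2\Big(1+\frac\eta a\Big)\sum\|g_j\|^2\le\frac{C\eta}{a\rho}.
\]
Here we used $1+\rho|k|^2\ge\rho(1+|k|^2)$. Splitting at $|k|=1/a$ in the same way gives $\sum\|\phi_j\|^2\le C\rho^{-1}\log(1/a)$. Since $b^{1/2}\le Ca^{-3/4}$, it follows that
\[
\gamma\sum\|\phi_j\|^2+b^{1/2}\sum\big(\|r_j\|^2+a^2\|\nabla r_j\|^2\big)=o\Big(\frac1{a\rho}\Big).
\]
In particular $\sum\mathcal R(r_j)\le C\eta/(a\rho)$. Finally, $b\sum|\phi_j|_{-1/2}^2=o(1/(a\rho))$ by Lemma~\ref{l:modes}(iv). Apply \eqref{EI} to the sum of $\Psi_j$ and the extension of $\Gamma r_j$ from Part 1. With \eqref{main}, this gives \eqref{trace}.
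\end{proof}

\subsection{A lemma on determinants}

The next lemma turns a trace bound into an eigenvalue. Finite-dimensional reduction and the comparison of determinants are familiar tools for damped wave equations; see Sj\"ostrand \cite{Sj}.

\begin{lemma}\label{l:det}
Consider a sequence of triples $(H,D,Q)$ of $N\times N$ matrices, where $N$ may vary. Assume that:
\begin{itemize}
\item $H$ is Hermitian, $\|H\|\le3$, and $H$ has at least $N'$ eigenvalues in $[-\frac14,\frac14]$, where $\inf N'/N>0$;
\item $D$ is positive definite and $\|D\|\to0$;
\item $Q=Q(z)$ is holomorphic for $|z|<1$, with $\|Q(z)\|\le1$.
\end{itemize}
Then, far enough along the sequence, $F(z)=\det(z-iH+D^{1/2}Q(z)D^{1/2})$ has a zero with $|z|<\frac13$ and $\re z\ge-C_0\tr D/N'$. The constant $C_0$ is absolute.
\end{lemma}

\begin{proof}
\emph{1. There are many zeros.}
Let $F_0(z)=\det(z-iH)$. The functions $N^{-1}\log|F|$ and $N^{-1}\log|F_0|$ are subharmonic and uniformly bounded above. For $\re z\ne0$ we have
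\[
N^{-1}\log|F_0(z)|\ge\log|\re z|,\qquad N^{-1}\big|\log|F(z)/F_0(z)|\big|\le-\log\Big(1-\frac{\|D\|}{|\re z|}\Big)\to0 .
\]
A sequence of subharmonic functions which is bounded above, and has no subsequence tending locally uniformly to $-\infty$, is precompact in $L^1_{\rm loc}$ \cite[Theorem~4.1.9]{Ho}. Hence $N^{-1}\log|F/F_0|\to0$ in $L^1_{\rm loc}$. Test its Laplacian against a cutoff with values in $[0,1]$, supported in $|z|<\frac13$ and equal to one for $|z|\le\frac14$. We find that $F$ has at least $N'-o(N)\ge N'/2$ zeros $z_l$ in $|z|<\frac13$, counted with multiplicity. We may assume that they all lie in the half-disc $G=\{|z|<1,\ \re z<0\}$, since otherwise we are done.

\smallskip\noindent\emph{2. They are close to the axis.}
For $z\in G$ the matrix $M(z)=D^{1/2}(iH-z)^{-1}D^{1/2}$ satisfies $M+M^*\ge0$, and $F/F_0=\det(I-QM)$. So the function
\[
f=\frac{\det(I-(QM)^2)}{\det(I+M)^2}
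\]
is holomorphic in $G$ and vanishes at the $z_l$. Let $\mu_i$ be the eigenvalues of $QM$. Weyl's inequality between eigenvalues and singular values gives
\[
|\det(I-(QM)^2)|\le\prod_i(1+|\mu_i|^2)\le\det(I+M^*M)\le|\det(I+M)|^2 .
\]
Thus $|f|\le1$. At $z=-\frac12$ the trace norm of $M$ is at most $2\tr D$, and its operator norm is eventually at most $\frac12$. Hence $-\log|f(-\frac12)|\le6\tr D$.

The Green function of $G$ with pole at $-\frac12$ is at least $c_0|\re z|$ for $z\in G$ with $|z|\le\frac13$, where $c_0>0$ is absolute. Jensen's inequality for $f$ therefore gives $c_0\sum_l|\re z_l|\le6\tr D$. The sum has at least $N'/2$ terms, which proves the lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{p:slow}}

We look for an eigenvalue of the form
\[
\lambda=-\gamma+ib\sqrt{1-2i\epsilon z},\qquad|z|<1 ,
\]
with the principal square root. Then $|\lambda-ib|\le b/4$ and $\big||\lambda|^2/b^2-1\big|\le2\epsilon+o(1)$. All estimates below are uniform in $z$.

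\medskip\noindent\emph{Step 1. (Elimination of the fluid)}
The form $c_\lambda(u,\psi)=\lambda(u,\psi)+(\curl u,\curl\psi)$ satisfies
\[
\re c_\lambda(u,u)+\im c_\lambda(u,u)\ge\|\curl u\|^2+\tfrac b2\|u\|^2 .
\]
It is therefore coercive on solenoidal fields in $H^1_0(\cO)^3$. For $v\in X$ there is thus a unique field $U_\lambda v$ such that $[U_\lambda v,v]\in\bV_a$ and $c_\lambda(U_\lambda v,\psi)=0$ whenever $[\psi,0]\in\bV_a$. It is holomorphic in $\lambda$. Since $c_\lambda(U_\lambda v,U_\lambda v)=c_\lambda(U_\lambda v,\psi)$ for every $[\psi,v]\in\bV_a$, we have
\[
\|\curl U_\lambda v\|^2+b\|U_\lambda v\|^2\le C\cE(v).
\]
For $[\psi,\phi]\in\bV_a$ put $E_\lambda(v,\phi)=c_\lambda(U_\lambda v,\psi)-2\gamma(v,\phi)$. This does not depend on the choice of $\psi$, and
\begin{equation}\label{E}
|E_\lambda(v,\phi)|\le Cq(v)^{1/2}q(\phi)^{1/2},\qquad\im E_\lambda(v,v)=\im\lambda\,\|U_\lambda v\|^2\ge0 .
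\end{equation}
Define
\[
T_\lambda(v,\phi)=(\lambda+2\gamma)\,m(v,\phi)+\lambda^{-1}(\Delta v,\Delta\phi)+E_\lambda(v,\phi).
\]
Note that $4a(\nabla v,\nabla\phi)=2\gamma\,m(v,\phi)-2\gamma(v,\phi)$. So if $v\ne0$ and $T_\lambda(v,\cdot)=0$ on $X$, then \eqref{id} and \eqref{res} show that $[U_\lambda v,v/\lambda,v]$ is an eigenvector of $A$ with eigenvalue $\lambda$.

\medskip\noindent\emph{Step 2. (Elimination of the modes outside the cluster)}
The form $T_\lambda-E_\lambda$ is diagonal in the basis $\{\phi_j\}$, with entries
\[
t_j=\lambda+2\gamma+\beta_j^2/\lambda,\qquad\im t_j=\im\lambda\,\big(1-\beta_j^2/|\lambda|^2\big).
\]
On $Z_-$ we have $\beta_j^2/b^2\le1-3\epsilon$, and on $Z_+$ we have $\beta_j^2/b^2\ge1+4\epsilon$. Hence $\mp\im t_j\ge c\epsilon(b+\beta_j^2/b)$ on $Z_\pm$.

Let $v=v_-+v_+\in Z':=Z_-\oplus Z_+$. In $\im E_\lambda(v,v_--v_+)$, the term involving only $v_-$ is nonnegative by \eqref{E}. The other terms are $o(1)\|v\|_*^2$ by Lemma~\ref{l:q}. Consequently
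\[
\im T_\lambda(v,v_--v_+)\ge c\epsilon\|v\|_*^2 .
\]
By the Lax--Milgram theorem, for each $x\in Z$ there is a unique $x'\in Z'$ such that $T_\lambda(x+x',\cdot)=0$ on $Z'$. It is linear in $x$ and holomorphic in $\lambda$. Since $T_\lambda(x,\cdot)=E_\lambda(x,\cdot)$ on $Z'$, we have $\|x'\|_*\le C\epsilon^{-1}q(x)^{1/2}$. Therefore
\begin{equation}\label{schur}
|E_\lambda(x+x',\phi)|\le C\epsilon^{-1}q(x)^{1/2}q(\phi)^{1/2},\qquad x,\phi\in Z .
\end{equation}

\noindent\emph{Step 3. (The finite-dimensional problem)}
It remains to solve $T_\lambda(x+x',\cdot)=0$ on $Z$ with $x\ne0$. Multiply this equation by $\lambda/(2i\epsilon b^2)$, which has modulus at most $1/(\epsilon b)$. By the choice of $\lambda$,
\[
\frac{\lambda t_j}{2i\epsilon b^2}=z-ih_j,\qquad h_j=\frac{\beta_j^2-b^2-\gamma^2}{2\epsilon b^2}.
\]
Here $|h_j|\le3$ for $j\in W$, and $|h_j|\le\frac14$ for $j\in W'$. By \eqref{schur}, the matrix of the equation in the basis $\{\phi_j\}_{j\in W}$ has the form
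\[
z-iH+D^{1/2}Q(z)D^{1/2},\qquad H=\operatorname{diag}(h_j),\quad\|Q(z)\|\le1 ,
\]
where $Q$ is holomorphic and $D$ is the positive definite matrix of the form $C\epsilon^{-2}b^{-1}q$ on $Z$. Since $\|\phi\|_*^2\le3b\,m(\phi)$ on $Z$, Lemmas~\ref{l:q} and \ref{l:modes}(i) give
\[
\|D\|\to0,\qquad\frac{\#W'}{\#W}\ge c,\qquad\frac{\tr D}{\#W'}\le\frac{C\gamma}b .
\]
By Lemma~\ref{l:det}, the matrix is singular at some $z$ with $\re z\ge-C\gamma/b$. The corresponding $\lambda$ is an eigenvalue of $A$, and
\[
\re\lambda=-\gamma+\frac{\epsilon b\,\re z}{\re\sqrt{1-2i\epsilon z}}\ge-(1+C\epsilon)\gamma .
\]
So $\limsup\omega(\rho,a)/\gamma\le1+C\epsilon$, and $\epsilon$ is arbitrary. \qed

\subsection{Proof of Theorem~\ref{t:two}}

\emph{Step 1. (The bound \eqref{lower}, and the case $\ell=0$)}
Let $\lambda$ be an eigenvalue. If $\lambda$ is real, then $\lambda\le-c$ by \eqref{zero} and dissipativity. If it is not real, \eqref{energy} gives
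\begin{equation}\label{eig}
K=P,\qquad-\re\lambda=\frac{d(u)}{2K}.
\end{equation}
By \eqref{K}, which holds for every $[u,v]\in\bV_a$, we then have $1/|\re\lambda|\le\gamma^{-1}+C$. With \eqref{spec} this proves \eqref{lower}. If $\ell=0$, then \eqref{lower} and Proposition~\ref{p:slow} give $\omega/\gamma\to1$. From now on $\ell>0$, so that $\rho\to0$ as well.

\medskip\noindent\emph{Step 2. (Bounded eigenvalues)}
The map $Jy=[u,w,v,\sqrt\rho\,\nabla v]$, with last entry zero if $\rho=0$, embeds $\bH_\rho$ isometrically in the fixed space $L^2(\cO)^3\times X\times L^2(\Omega)\times L^2(\Omega)^2$. The operator $G_{\rho,a}=J(1-A_{\rho,a})^{-1}J^*$ is compact. Its nonzero eigenvalues are the numbers $(1-\lambda)^{-1}$, where $\lambda$ is an eigenvalue of $A_{\rho,a}$. Its value at $[f_1,f_2,f_3,f_4]$ is found by solving \eqref{LM} with right hand side
\[
(f_1,\psi)-(\Delta f_2,\Delta\phi)+(f_3,\phi)+\sqrt\rho\,(f_4,\nabla\phi)
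\]
and setting $w=v+f_2$. The bijection
\begin{equation}\label{bij}
\bV_0\to\bV_a,\qquad[\psi,\phi]\mapsto[\psi+a\cL(\nabla\phi,0),\phi],
\end{equation}
differs from the identity by $O(a)$ in $H^1\times H^2$. Transport the problem to $\bV_0$ by this map. The coercive form and the right hand side then differ by $O(a+\sqrt\rho)$ from those for $a=\rho=0$. Hence $\|G_{\rho,a}-G_{0,0}\|\to0$.

The spectrum of a compact operator depends continuously on the operator in norm. So every finite limit point of eigenvalues of $A_{\rho,a}$ is an eigenvalue of $A_{0,0}$, and every eigenvalue of $A_{0,0}$ is a limit of eigenvalues of $A_{\rho,a}$. In particular $\limsup\omega\le\omega_0$. With Proposition~\ref{p:slow}, used when $\ell<\infty$, we get $\limsup\omega\le\min\{\omega_0,\ell\}$.

\medskip\noindent\emph{Step 3. (Eigenvalues escaping to infinity)}
Suppose that $\omega\to\omega_*<\infty$ along a subsequence, and choose eigenvalues with $-\re\lambda=\omega$. If they have a bounded subsequence, then $\omega_*\ge\omega_0$ by Step 2.

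Otherwise $|\im\lambda|\to\infty$. Normalize the eigenvectors by $K=P=1$. By \eqref{eig}, $d(u)$ is bounded. So by \eqref{diss} a subsequence of $[u,v]$ converges in $L^2\times L^2$ to some $[u_\infty,v_\infty]$, and $[u_\infty,0,v_\infty]\in\bH_0$. Test \eqref{res} with the image under \eqref{bij} of a fixed $[\psi,\phi]\in\bV_0$, and divide by $\lambda$. Since $\rho|(\nabla v,\nabla\phi)|\le\sqrt\rho\,\|\nabla\phi\|$, the limit is
\[
(u_\infty,\psi)+(v_\infty,\phi)=0 .
\]
By the density statement in Proposition~\ref{p:gen}, $[u_\infty,v_\infty]=0$. Thus $\rho\|\nabla v\|^2\to1$, and
\[
\omega=\tfrac12d(u)\ge2a\|\nabla v\|^2=(1-o(1))\gamma .
\]
Hence $\omega_*\ge\ell$. In both cases $\omega_*\ge\min\{\omega_0,\ell\}$, which completes the proof. \qed

\section{The associated optimal control problem: point forces on the plate}

Following \cite[Section~3.1]{AB1}, add the term $\sum_{j=1}^Jg_j(t)\delta_{\xi_j}$, with $\xi_j\in\Omega$, to the right hand side of \eqref{plate}. The system becomes $y'=Ay+Bg$, where $B:\mathbb C^J\to[\cD(A^*)]'$ is determined by
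\[
B^*[u,w,v]=(v(\xi_1),\dots,v(\xi_J)).
\]
Given a bounded operator $R$ from $\bH_\rho$ into a Hilbert space, the problem is to minimize
\[
\int_0^\infty\big(\|Ry(t)\|^2+|g(t)|^2\big)\,dt\qquad\text{over }g\in L^2(0,\infty;\mathbb C^J).
\]

\begin{corollary}
Let $\rho,a\in(0,1]$. Then $(-A)^{-s}B$ is bounded for every $s>0$. For every bounded $R$ and every initial state in $\bH_\rho$ there is a unique optimal control, and it has the feedback form $g=-B^*\mathcal Py$. The gain $B^*\mathcal P$ is bounded on $\bH_\rho$, and the optimal cost operator $\mathcal P$ solves the algebraic Riccati equation
\[
(\mathcal Px,Ay)+(Ax,\mathcal Py)+(Rx,Ry)=(B^*\mathcal Px,B^*\mathcal Py),\qquad x,y\in\cD(A).
\]
\end{corollary}

\begin{proof}
Here the constants may depend on $\rho$, $a$, $J$ and the exponents. Let $\mathcal J[u,w,v]=[u,-w,v]$. By \eqref{gen}, $\mathcal JA\mathcal J\subset A^*$, and equality holds because both operators are maximal dissipative. So for $y\in\cD(A^*)$, \eqref{diss} gives
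\[
|v|^2_{3/2}\le Cd(u)\le C\|A^*y\|\|y\| .
\]
Also $|v|_1\le C\|y\|$. For $0<\theta<\frac12$, Sobolev embedding and interpolation yield
\[
|B^*y|\le C|v|_{1+\theta}\le C|v|_1^{1-2\theta}|v|_{3/2}^{2\theta}\le C\|y\|^{1-\theta}\|A^*y\|^\theta .
\]
By Theorem~\ref{t:one}, $\|B^*e^{A^*t}\|\le Ct^{-\theta}e^{-ct}$. Integrating against $t^{s-1}$ shows that $B^*(-A^*)^{-s}$ is bounded for $s>\theta$, and $\theta$ is arbitrarily small.

The remaining assertions hold for any exponentially stable analytic semigroup such that $(-A)^{-s}B$ is bounded for some $s<1$, and for any bounded $R$; see \cite[Chapter~2]{LT}.
\end{proof}

In particular one may take $R=I$, so that the cost contains the full energy of the fluid and the plate.

\begin{thebibliography}{99}
\bibitem{AB1} G.~Avalos and F.~Bucci, Exponential decay properties of a mathematical model for a certain fluid-structure interaction, arXiv:1403.6281.
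\bibitem{AB2} G.~Avalos and F.~Bucci, Rational rates of uniform decay for strong solutions to a fluid-structure PDE system, \emph{J. Differential Equations} 258 (2015), 4398--4423.
\bibitem{AC} G.~Avalos and T.~Clark, A mixed variational formulation for the wellposedness and numerical approximation of a PDE model arising in a 3-D fluid-structure interaction, \emph{Evol. Equ. Control Theory} 3 (2014), 557--578.
\bibitem{BT1} M.~Badra and T.~Takahashi, Gevrey regularity for a system coupling the Navier--Stokes system with a beam equation, \emph{SIAM J. Math. Anal.} 51 (2019), 4776--4814.
\bibitem{BT2} M.~Badra and T.~Takahashi, Analyticity of the semigroup associated with a Stokes-wave interaction system and application to the system of interaction between a viscous incompressible fluid and an elastic structure, hal-03323092.
\bibitem{CHM} S.~N.~Chandler-Wilde, D.~P.~Hewett and A.~Moiola, Interpolation of Hilbert and Sobolev spaces: quantitative estimates and counterexamples, \emph{Mathematika} 61 (2015), 414--443.
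\bibitem{CT} S.~Chen and R.~Triggiani, Proof of extensions of two conjectures on structural damping for elastic systems, \emph{Pacific J. Math.} 136 (1989), 15--55.
\bibitem{Ch} I.~Chueshov, A global attractor for a fluid--plate interaction model accounting only for longitudinal deformations of the plate, arXiv:1002.3127.
\bibitem{CR1} I.~Chueshov and I.~Ryzhkova, A global attractor for a fluid--plate interaction model, \emph{Commun. Pure Appl. Anal.} 12 (2013), 1635--1656.
\bibitem{CR2} I.~Chueshov and I.~Ryzhkova, Unsteady interaction of a viscous fluid with an elastic shell modeled by full von Karman equations, arXiv:1112.6094.
\bibitem{GHH} M.~Gei{\ss}ert, H.~Heck and M.~Hieber, On the equation $\dv u=g$ and Bogovskii's operator in Sobolev spaces of negative order, \emph{Oper. Theory Adv. Appl.} 168 (2006), 113--121.
\bibitem{Gr} M.~Grobbelaar-Van Dalsen, On a fluid-structure model in which the dynamics of the structure involves the shear stress due to the fluid, \emph{J. Math. Fluid Mech.} 10 (2008), 388--401.
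\bibitem{Ho} L.~H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, Springer, 1983.
\bibitem{La} J.~E.~Lagnese, \emph{Boundary Stabilization of Thin Plates}, SIAM, 1989.
\bibitem{LT} I.~Lasiecka and R.~Triggiani, \emph{Control Theory for Partial Differential Equations: Continuous and Approximation Theories I}, Cambridge University Press, 2000.
\bibitem{LY} P.~Li and S.-T.~Yau, On the Schr\"odinger equation and the eigenvalue problem, \emph{Comm. Math. Phys.} 88 (1983), 309--318.
\bibitem{LZ} Z.~Liu and S.~Zheng, \emph{Semigroups Associated with Dissipative Systems}, Chapman \& Hall/CRC, 1999.
\bibitem{Pe} G.~Peralta, Uniform exponential stability of a fluid-plate interaction model due to thermal effects, \emph{Evol. Equ. Control Theory} 9 (2020), 39--60.
\bibitem{Pr} J.~Pr\"uss, On the spectrum of $C_0$-semigroups, \emph{Trans. Amer. Math. Soc.} 284 (1984), 847--857.
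\bibitem{Se} J.~Serrin, Mathematical principles of classical fluid mechanics, in \emph{Handbuch der Physik} VIII/1, Springer, 1959.
\bibitem{Sj} J.~Sj\"ostrand, Asymptotic distribution of eigenfrequencies for damped wave equations, \emph{Publ. Res. Inst. Math. Sci.} 36 (2000), 573--611.
\bibitem{We} D.~Wei, Diffusion and mixing in fluid flow via the resolvent estimate, \emph{Sci. China Math.} 64 (2021), 507--518.
\end{thebibliography}

\end{document}
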